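# Strongly Consistent Detection of the Nearest Model for Ergodic Processes: Optimal Factors in Ornstein's Distance

Claude

*Autonomous unpublished manuscript*

**Abstract** A stationary ergodic process is observed, and one has to decide which of $M\ge 2$ classes of ergodic processes is nearest to it in Ornstein's $\bar d$-distance. For finitely many classes, each containing almost all ergodic components of its weak limits, a nearest class can be found with almost surely finitely many errors. For $\bar d$-separable classes we determine the best approximation factors in the worst case over the classes. The almost sure factor is the root in $(2,3)$ of $C(C-2)^{M-1}=1$. The factor in mean, for randomized rules, is $2/(1-(1-2/M)^M)$. For countably many classes these become $3$ and $2/(1-e^{-2})$, and for estimates allowed to lie outside the classes the factor is $2$. All guarantees are asymptotic, for each fixed ergodic process.

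## 1 Hypotheses Defined by Testable Classes of Processes

Let $A$ be a compact metric space, for example a finite alphabet, or $\mathbb R^d$ with a point at infinity added. Write $\mathcal S$ for the weakly compact set of laws of stationary $A$-valued processes, and $\mathcal E$ for the set of ergodic ones. A joining of $\mu,\nu\in\mathcal S$ is a jointly stationary pair $(X,Y)$ of processes with laws $\mu$ and $\nu$. Ornstein's distance is

$$\bar d(\mu,\nu)=\inf \mathbb P\{X_1\ne Y_1\},$$

with the infimum over all joinings (cf. Gray et al. [8], Shields [16]). It is a metric. For $\mu,\nu\in\mathcal E$, the ergodic decomposition shows that ergodic joinings suffice. In the language of robust detection, $\bar d(\mu,\nu)$ is the least rate of outliers that turns the nominal process $\nu$ into $\mu$. For two i.i.d. processes it equals the total variation distance of the marginals. For a nonempty class $\mathcal N\subseteq\mathcal E$, put $\bar d(\mu,\mathcal N)=\inf_{\nu\in\mathcal N}\bar d(\mu,\nu)$.

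The data $X_1^n=(X_1,\dots,X_n)$ come from an unknown $\mu\in\mathcal E$, about which nothing else is assumed. Two nominal classes $\mathcal N_1,\mathcal N_2$ determine the half spaces

$$H_1=\{\mu\in\mathcal E:\bar d(\mu,\mathcal N_1)<\bar d(\mu,\mathcal N_2)\},\qquad H_2=\{\mu\in\mathcal E:\bar d(\mu,\mathcal N_2)<\bar d(\mu,\mathcal N_1)\}.$$

A test is strongly consistent if, under every $\mu\in H_1\cup H_2$, it almost surely (a.s.) errs only finitely often (cf. Dembo and Peres [4]). Györfi and Walk [9] constructed such a test when the data are i.i.d. and each class is a single i.i.d. law.

In this section we remove the independence of both the data and the nominal processes, and we allow composite classes. For larger classes, such as hidden Markov models with no bound on the number of states, the nearest class cannot always be found. Sections 2 and 3 contain our main results, which give the exact approximation factors in that case.

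Call a nonempty class $\mathcal N\subseteq\mathcal E$ *testable* if, for every $\nu$ in its weak closure $\overline{\mathcal N}$, almost all ergodic components of $\nu$ belong to $\mathcal N$. For finite alphabets, Ryabko [15] showed that this holds exactly when membership in $\mathcal N$ has, at every level, a test that eventually rejects under all ergodic alternatives. Every weakly compact subset of $\mathcal E$ is testable, in particular any single ergodic law and the class of all i.i.d. laws. On a finite alphabet, so are the ergodic Markov chains of bounded order and the ergodic hidden Markov processes with a bounded number of states [15].

We show that the distance to a testable class can always be estimated. This parallels a theorem of Fischer and Newman [6] on graph properties. For finite alphabets, Ornstein and Weiss [14] estimated $\bar d$ within the class of stationary codings of i.i.d. processes (B-processes). The estimate of O'Connor et al. [13] applies to all ergodic processes on finite alphabets, but its block length depends on their unknown laws.

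Choose continuous functions $f_j:A^j\to[0,1]$ such that the numbers $\mu(f_j)=\mathbb E_\mu f_j(X_1^j)$ determine $\mu\in\mathcal S$. Then

$$W(\mu,\nu)=\sum_{j\ge1}2^{-j}|\mu(f_j)-\nu(f_j)|$$

metrizes weak convergence on $\mathcal S$. For a string $y$, let $\pi(y)\in\mathcal S$ be the law of its periodic extension with a uniform random shift. Let $\mathcal K$ be the closed convex hull of $\mathcal N$, and put

$$g(y)=\min_{\nu\in\mathcal K}W(\pi(y),\nu).$$

The following lemma gives a goodness of fit test similar to that of [15].

**Lemma 1** *Let $\mathcal N$ be testable. Then almost all ergodic components of every $\nu\in\mathcal K$ belong to $\mathcal N$. Moreover, there is a sequence $\epsilon_n\to0$ such that the sets*

$$G_n=\{y\in A^n:g(y)\le\epsilon_n\}$$

*are nonempty and have the following property. If $Y$ has a law in $\mathcal N$, then $\mathbb P\{Y_1^n\notin G_n\}\le\epsilon_n$, and a.s. $Y_1^n\in G_n$ for all large $n$.*

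*Proof* Testability implies that $\mathcal N=\overline{\mathcal N}\cap\mathcal E$, which is a Borel set. Every member of $\mathcal K$ is a mixture of members of the compact set $\overline{\mathcal N}$. This gives the first statement.

For $y\in A^n$ put $a(y)=ng(y)+2$. Let $u$ and $v$ be strings of lengths $m$ and $n$. All but at most $2(j-1)$ of the cyclic windows of length $j$ in $uv$ lie inside $u$ or inside $v$. Hence

$$(m+n)\,W\Big(\pi(uv),\frac{m\pi(u)+n\pi(v)}{m+n}\Big)\le\sum_{j\ge1}2^{-j}\,2(j-1)=2 .$$

Since $\mathcal K$ and $W$ are convex, it follows that $a(uv)\le a(u)+a(v)$.

The functions $\psi_m(\nu)=\mathbb E_\nu a(Y_1^m)/m$ are continuous and satisfy $\psi_{2m}\le\psi_m$. They tend to zero on $\mathcal K$, because $\pi(Y_1^m)$ converges a.s. to the ergodic component of $Y$. By Dini's theorem, the convergence along powers of two is uniform on $\mathcal K$.

Given $l\ge1$, choose $m$ with $\sup_{\mathcal K}\psi_m\le4^{-l}$. For $n\ge m$, subadditivity gives

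$$g(Y_1^n)\le\sup_{b\ge1}\frac1{bm}\sum_{i=0}^{b-1}a\big(Y_{im+1}^{(i+1)m}\big)+\frac{m+2}{n}.$$

By the maximal ergodic inequality for the $m$-step shift, the supremum exceeds $2^{-l}$ with probability at most $2^{-l}$, under every $\nu\in\mathcal K$. Thus there are integers $n_1<n_2<\cdots$ with

$$\sup_{\nu\in\mathcal K}\mathbb P_\nu\Big\{\sup_{n\ge n_l}g(Y_1^n)>2^{1-l}\Big\}\le2^{-l}.$$

Put $\epsilon_n=1$ for $n<n_1$, and $\epsilon_n=2^{1-l}$ for $n_l\le n<n_{l+1}$. The claims follow from the last display and the Borel–Cantelli lemma. □

Our statistic is the least fraction of the observations that must be replaced for the sample to pass this test:

$$D_n(\mathcal N)=\min_{y\in G_n}\frac1n\,\#\{i\le n:X_i\ne y_i\}.$$

Since $G_n$ is compact, this is a lower semicontinuous, hence measurable, function of the sample. Decide for $H_1$ if

$$D_n(\mathcal N_1)<D_n(\mathcal N_2),\tag{1}$$

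and for $H_2$ otherwise.

**Theorem 1** *If $\mathcal N$ is testable, then for every $\mu\in\mathcal E$,*

$$D_n(\mathcal N)\to\bar d(\mu,\mathcal N)\quad a.s.$$

*In particular, the test (1) is strongly consistent for any two testable classes.*

*Proof* Let $(X,Y)$ be an ergodic joining of $\mu$ with some $\nu\in\mathcal N$. By Lemma 1 and the ergodic theorem, a.s.

$$\limsup_n D_n(\mathcal N)\le\lim_n\frac1n\#\{i\le n:X_i\ne Y_i\}=\mathbb P\{X_1\ne Y_1\}.$$

A minimizing sequence of such joinings gives $\limsup_n D_n(\mathcal N)\le\bar d(\mu,\mathcal N)$ a.s.

For the other direction we use a compactness argument of the kind that McGoff and Nobel [12] applied to tracking by a topological dynamical system. Fix a realization with $\pi(X_1^n)\to\mu$; almost every realization has this property. Let $y^{(n)}\in G_n$ attain the minimum in $D_n(\mathcal N)$. Let $\lambda_n$ be the law of the randomly shifted periodic extension of the string of pairs $(X_i,y^{(n)}_i)_{i\le n}$.

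Take a subsequence along which $D_n(\mathcal N)$ tends to its lower limit and $\lambda_n$ tends weakly to some $\lambda$. As $\epsilon_n\to0$, the law $\lambda$ is a joining of $\mu$ with some $\nu\in\mathcal K$. The set $\{x_1\ne y_1\}$ is open, so

$$\lambda\{x_1\ne y_1\}\le\liminf_n D_n(\mathcal N).$$

By uniqueness of the ergodic decomposition and Lemma 1, almost every ergodic component of $\lambda$ joins $\mu$ with a member of $\mathcal N$. Therefore the left side is at least $\bar d(\mu,\mathcal N)$. □

For any finite number of testable classes, a minimizer of $D_n(\mathcal N_j)$ is likewise a.s. a nearest class for all large $n$.

## 2 Hypotheses Defined by Separable Classes of Processes

Call a nonempty class $\mathcal N\subseteq\mathcal E$ *separable* if it has a countable $\bar d$-dense subset. Examples are countable classes, classes of i.i.d. laws with densities on $\mathbb R^d$, and arbitrary classes of B-processes on a finite alphabet. The last example includes every class of mixing Markov chains, with no bound on the order.

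We first construct an estimate that need not belong to the class. The idea of matching the vector of distances to the candidates comes from Bousquet et al. [3], who used it for i.i.d. data and finite classes.

Let $\nu_1,\nu_2,\dots$ be dense in $\mathcal N$. Put

$$\Phi(\mu)=\big(\bar d(\mu,\nu_k)\big)_{k\ge1},\qquad \Phi_n=\big(D_n(\{\nu_k\})\big)_{k\ge1},$$

and use the norm $\|x\|=\sum_k2^{-k}|x_k|$. Since $[0,1]^{\mathbb N}$ is separable, there are $\kappa_1,\kappa_2,\ldots\in\mathcal E$ such that the points $\Phi(\kappa_i)$ are dense in $\Phi(\mathcal E)$. Let $\hat\mu_n$ be the first of $\kappa_1,\dots,\kappa_n$ that minimizes $\|\Phi(\kappa_i)-\Phi_n\|$.

**Theorem 2** *Let $\mathcal N$ be separable. For every $\mu\in\mathcal E$, a.s.,*

$$\bar d(\hat\mu_n,\nu)\to\bar d(\mu,\nu)\quad\text{for all }\nu\in\mathcal N,\tag{2}$$

*and*

$$\limsup_n\bar d(\hat\mu_n,\mu)\le2\,\bar d(\mu,\mathcal N).$$

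*Proof* By Theorem 1, $\|\Phi_n-\Phi(\mu)\|\to0$ a.s. Hence

$$\|\Phi(\hat\mu_n)-\Phi(\mu)\|\le2\|\Phi_n-\Phi(\mu)\|+\min_{i\le n}\|\Phi(\kappa_i)-\Phi(\mu)\|\to0 .$$

This gives (2) for every $\nu_k$, and by density for every $\nu\in\mathcal N$. The second claim follows from $\bar d(\hat\mu_n,\mu)\le\bar d(\hat\mu_n,\nu)+\bar d(\nu,\mu)$. □

Now suppose that $M$ separable classes $\mathcal N_1,\mathcal N_2,\dots$ are given, where $2\le M\le\infty$. Put

$$d_j(\mu)=\bar d(\mu,\mathcal N_j),\qquad d^*(\mu)=\inf_j d_j(\mu).$$

A rule chooses an index $J_n$ from $X_1^n$, possibly with randomization. It has *almost sure factor* $C$ if

$$\limsup_n d_{J_n}(\mu)\le C\,d^*(\mu)\quad\text{a.s., for every }\mu\in\mathcal E,$$

and *mean factor* $c$ if

$$\limsup_n\mathbb E\,d_{J_n}(\mu)\le c\,d^*(\mu)\quad\text{for every }\mu\in\mathcal E .$$

For $M=2$, a rule with almost sure factor $C\ge1$ is the same as a strongly consistent test between

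$$\{\mu:Cd_1(\mu)<d_2(\mu)\}\quad\text{and}\quad\{\mu:Cd_2(\mu)<d_1(\mu)\}.$$

For $M=\infty$ and one-point classes, a rule selects a process from a countable class. By passing to a dense subset, this covers selection from any separable class.

For finite $M$, define $C_M\in(2,3)$ and $c_M$ by

$$C_M(C_M-2)^{M-1}=1,\qquad c_M=\frac{2}{1-(1-2/M)^M}.$$

Their limits are $C_\infty=3$ and $c_\infty=2/(1-e^{-2})$, and these limits are also upper bounds.

| $M$ | $2$ | $3$ | $4$ | $\infty$ |
|---|---|---|---|---|
| $C_M$ | $1+\sqrt2$ | $(3+\sqrt5)/2$ | $\approx2.717$ | $3$ |
| $c_M$ | $2$ | $27/13$ | $32/15$ | $\approx2.313$ |

At any given time, only an initial segment of the estimated distances is reliable, and its length $K$ is unknown. The next lemma provides one choice that is good for all $K$.

**Lemma 2** *Let $2\le M<\infty$. Let $z_1,\dots,z_n\ge0$ carry labels $\ell(1),\dots,\ell(n)$, of which at most $M$ are distinct. For $K\le n$ and each label $j$ that occurs, put*

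$$w_K=\min_{k\le K}z_k,\qquad S_j(K)=\min_{k\le n:\ \ell(k)=j}\big(z_k+2w_K\mathbb I_{\{k>K\}}\big).$$

*(a) Some label $j$ satisfies $S_j(K)\le C_Mw_K$ for all $K\le n$.*

*(b) Some probability vector $p$ on the labels satisfies $\sum_jp_jS_j(K)\le c_Mw_K$ for all $K\le n$.*

*Proof* It suffices to satisfy the inequalities for any $m\le M$ given values $K_1<\dots<K_m$. For (a), if every label failed at some $K$, then at most $M$ values of $K$ would exclude all labels. For (b), this is Helly's theorem in a simplex of dimension at most $M-1$.

Put $y_i=w_{K_i}$, so that $y_1\ge\dots\ge y_m$. Let $j_i$ be the label of an index $k\le K_i$ with $z_k=y_i$. Then

$$S_{j_i}(K_h)\le y_i+2y_h\mathbb I_{\{i>h\}},\qquad 1\le i,h\le m.\tag{3}$$

(a) Write $C=C_M$. Let $i$ be the largest index such that $i=1$ or $y_i\le(C-2)y_{i-1}$. For $h<i$ we have $y_i+2y_h\le Cy_h$. For $h\ge i$, the maximality of $i$ gives

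$$y_h\ge(C-2)^{h-i}y_i\ge(C-2)^{M-1}y_i=y_i/C .$$

By (3), the label $j_i$ has the required property.

(b) Write $c=c_M\ge2$. If $y_m=0$, the label $j_m$ works by (3). Otherwise rescale so that $y_m=1$. Put

$$v_0=(1-2/M)^M=1-2/c,\qquad v_i=\max(v_0,1/y_i),\qquad t_i=\frac c2(v_i-v_{i-1}).$$

The $t_i$ are nonnegative and sum to one. Draw $i$ with probability $t_i$, and use the label $j_i$.

If $t_i>0$, then $v_i=1/y_i$. The ratios $v_{i-1}/v_i$ have product $v_0$. Append $M-m$ ratios equal to one and apply the inequality of arithmetic and geometric means. This gives

$$\sum_it_iy_i=\frac c2\sum_{i=1}^m\Big(1-\frac{v_{i-1}}{v_i}\Big)\le\frac c2M\big(1-v_0^{1/M}\big)=c .$$

Moreover,

$$2y_h\sum_{i>h}t_i=cy_h(1-v_h)\le c(y_h-1).$$

By (3), the sum of these two bounds yields $\sum_it_iS_{j_i}(K_h)\le cy_h$. □

Choose a sequence $\nu_k\in\mathcal N_{\ell(k)}$ such that, for every $j$, the terms with label $j$ are dense in $\mathcal N_j$. Let $\hat\mu_n$ be the estimate of Theorem 2 for the union of the classes. Apply Lemma 2 to

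$$z_k=\bar d(\hat\mu_n,\nu_k),\qquad k\le n,$$

with $\max(n,2)$ in place of $M$ if $M=\infty$. Let $J_n$ be the label given by (a), and let $J_n'$ be drawn from the vector given by (b). Since $\hat\mu_n$ takes finitely many values, these choices can be made measurably.

**Theorem 3** *For any $M$ separable classes, $2\le M\le\infty$, the rule $J_n$ has almost sure factor $C_M$, and the randomized rule $J_n'$ has mean factor $c_M$.*

*Proof* Fix $\mu\in\mathcal E$ and $K$. For $n\ge K$ put

$$\eta_n=\max_{k\le K}|z_k-\bar d(\mu,\nu_k)|,\qquad b_K=\min_{k\le K}\bar d(\mu,\nu_k).$$

By (2), $\eta_n\to0$ a.s. Let $k^*\le K$ satisfy $z_{k^*}=w_K$. For $k\le K$ we have $\bar d(\mu,\nu_k)\le z_k+\eta_n$. For $K<k\le n$,

$$\bar d(\mu,\nu_k)\le\bar d(\mu,\nu_{k^*})+\bar d(\nu_{k^*},\hat\mu_n)+\bar d(\hat\mu_n,\nu_k)\le2w_K+z_k+\eta_n .$$

Thus $d_j(\mu)\le S_j(K)+\eta_n$ for every label $j$ that occurs. Since $w_K\le b_K+\eta_n$, Lemma 2 gives

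$$d_{J_n}(\mu)\le C_Mb_K+4\eta_n,\qquad \mathbb E\{d_{J_n'}(\mu)\mid X_1^n\}\le c_Mb_K+4\eta_n.\tag{4}$$

Let $n\to\infty$, using bounded convergence for the mean. Then let $K\to\infty$, so that $b_K\downarrow d^*(\mu)$. □

## 3 Hypotheses Defined by Classes of Hidden Markov Processes

We now show that none of the constants in Theorems 2 and 3 can be lowered, even for binary data. A mixing Markov chain will mean a stationary irreducible aperiodic chain of finite order on a finite alphabet. A function of such a chain will be called a mixing hidden Markov process.

We use two classical facts about stationary laws on a finite alphabet.

**(F1)** The mixing Markov chains are weakly dense. The ergodic laws of entropy zero form a dense $G_\delta$ set. (The latter holds because periodic laws are dense, ergodic laws form a $G_\delta$, and entropy is upper semicontinuous; see Denker et al. [5].)

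**(F2)** In every joining of a mixing Markov chain with an ergodic process of entropy zero, the two processes are independent (see Glasner [7], Chap. 18).

The first step is an iterated category argument. It shows that a rule must come close to serving $M$ different situations at the same time.

Let $2\le M<\infty$, let $\mathcal U$ be a nonempty Polish space, let $\mathcal Q\subseteq\mathcal U$ be dense, and let $\mathcal R\subseteq\mathcal U$ be a dense $G_\delta$. Say that $\alpha\in\mathcal U^{M-1}$ has *type* $j\in\{1,\dots,M\}$ if $\alpha_1,\dots,\alpha_{j-1}\in\mathcal Q$ and, in case $j<M$, also $\alpha_j\in\mathcal R$.

**Lemma 3** *Let $p_1,p_2,\dots$ be continuous maps from $\mathcal U^{M-1}$ to the simplex of probability vectors on $\{1,\dots,M\}$. Let $\phi_1,\dots,\phi_M$ be continuous functions on this simplex. Suppose that*

$$\limsup_n\phi_j(p_n(\alpha))\le0\quad\text{for every }j\text{ and every }\alpha\text{ of type }j.\tag{5}$$

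*Then some probability vector $p$ satisfies $\phi_j(p)\le0$ for all $j$.*

*Proof* Fix $\epsilon>0$ and consider the open sets

$$O_{j,n}=\{\alpha:\phi_i(p_n(\alpha))<\epsilon\text{ for all }i\ge j\}.$$

We prove the following by downward induction on $j$. For every $a\in\mathcal Q^{j-1}$, the set of $\gamma\in\mathcal U^{M-j}$ such that $(a,\gamma)\in O_{j,n}$ for infinitely many $n$ is dense. For $j=M$ this follows from (5).

Let $j<M$ and $a\in\mathcal Q^{j-1}$. The set of $\gamma\in\mathcal U^{M-j}$ with $(a,\gamma)\in O_{j+1,n}$ for infinitely many $n$ is a $G_\delta$. By the induction hypothesis it is dense in each slice with a fixed $\gamma_1\in\mathcal Q$, and hence it is dense. By Baire's theorem, its intersection with $\{\gamma:\gamma_1\in\mathcal R\}$ is dense too. For $\gamma$ in this intersection, $(a,\gamma)$ has type $j$, so $\phi_j(p_n(a,\gamma))<\epsilon$ for all large $n$. This completes the induction.

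In particular, some $O_{1,n}$ is nonempty. Let $\epsilon\to0$ and use the compactness of the simplex. □

Next we construct processes for which (3) is nearly an equality. We realize the required distances in a graph, and transfer them to binary strings by means of uniform distributions on cosets of a linear code. Khot and Naor [10] used such coset distributions for the transportation distance on the Hamming cube; see also Bourgain [2].

*The graph.* Fix integers $y_1>\dots>y_M\ge1$ and $q\ge3$. There are two kinds of vertices:

- *words* $s\in\{1,\dots,q\}^{M-1}$;
- *nodes* $(i,u)$ of level $i=1,\dots,M$, where $u\in\{1,\dots,q\}^{i-1}$.

For each $i$, join the word $s$ to the node $s|i=(i,s_1\dots s_{i-1})$ by an edge of length $y_i$. The graph is connected through the single node of level one. Let $\rho$ be its path metric and $L$ the total length of its edges, so that $\rho\le L$. We have

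$$\rho(s,(i,u))\ge y_i,\qquad\text{and}\qquad\rho(s,(i,u))\ge y_i+2y_j\quad\text{if }j<i\text{ and }s_j\ne u_j.\tag{6}$$

Indeed, the last edge of a path to $(i,u)$ has length $y_i$. Edges at nodes of level above $j$ preserve the $j$th letter. So in the second case the path also passes through a node of level at most $j$, using two further edges of length at least $y_j$.

*The code.* Fix a vertex $o$. For a vertex $v$, let $\mathcal C_v$ be the family of edge sets whose set of odd-degree vertices is $\{o\}\triangle\{v\}$. Then $\mathcal C_o$ is a group under symmetric difference, and $\mathcal C_v$ is a coset of it. Fix $F_v\in\mathcal C_v$.

Encode an edge set by $L$ bits, repeating the indicator of each edge as many times as its length. For $u\ne v$, the symmetric difference of a member of $\mathcal C_u$ and a member of $\mathcal C_v$ has exactly the odd vertices $u$ and $v$. It therefore contains a path from $u$ to $v$, and the two codes differ in at least $\rho(u,v)$ bits.

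The *frame* of an edge set is a binary string of length $N=L+2^{2L}$. It begins with the code, has ones (called *marks*) at the positions $L+2^k$ for $0\le k\le2L$, and has zeros elsewhere. A nonzero integer is a difference of two powers of two in at most one way. Hence two frames with different starting points share at most one mark.

*The processes.* Let $\xi_t$ be i.i.d. fair bits. Let $B_t$ be the indicator of the event

$$\{\xi_t=1,\ \xi_{t+1}=\dots=\xi_{t+2N-1}=0\},$$

and put $\beta=\mathbb P\{B_0=1\}>0$. The times with $B_t=1$ are at least $2N$ apart. Let $\Theta_t$ be i.i.d. uniform on $\mathcal C_o$, and let $Z$ be a stationary vertex-valued process with law $\zeta$. Take $Z,\xi,\Theta$ independent.

For every $t$ with $B_t=1$, write the frame of $F_{Z_t}\triangle\Theta_t$ in the positions $t+1,\dots,t+N$. Fill all other positions with zeros. Denote the law of this binary process by $\Gamma(\zeta)$.

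Each output bit is a function of a finite window of $(Z,\xi,\Theta)$. Thus $\Gamma$ is weakly continuous and commutes with mixtures. It maps ergodic laws to ergodic laws, and mixing Markov chains to mixing hidden Markov processes.

Let $\mathcal U$ be the open set of stationary laws on $\{1,\dots,q\}$ under which every letter has probability less than $2/q$. By (F1), we may take for $\mathcal Q$ a countable dense set of mixing Markov chains in $\mathcal U$, and for $\mathcal R$ the ergodic laws of entropy zero in $\mathcal U$. Define

$$\mathcal N_i=\{\Gamma(\alpha_1\otimes\dots\otimes\alpha_{i-1}):\alpha_1,\dots,\alpha_{i-1}\in\mathcal Q\},\qquad i=1,\dots,M,\tag{7}$$

where the product is regarded as a process of nodes of level $i$. In particular, $\mathcal N_1$ has a single member. Put

$$\Lambda_{ij}=y_i+2(1-2/q)\,y_j\,\mathbb I_{\{i>j\}}.$$

**Lemma 4** *Let $\alpha\in\mathcal U^{M-1}$ have type $j$, and regard $\zeta_\alpha=\alpha_1\otimes\dots\otimes\alpha_{M-1}$ as a process of words. For almost every ergodic component $\zeta$ of $\zeta_\alpha$, the ergodic law $\mu=\Gamma(\zeta)$ satisfies*

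$$d^*(\mu)\le\beta y_j,\qquad d_i(\mu)\ge\beta\Lambda_{ij}\quad(i=1,\dots,M).$$

*Proof* An ergodic marginal is shared by almost all ergodic components. So we may assume that under $\zeta$ the first $j-1$ letter processes have joint law $\alpha_1\otimes\dots\otimes\alpha_{j-1}$ and that, if $j<M$, the $j$th has law $\alpha_j$. Let $X$ be built from $(Z,\xi,\Theta)$, where $Z$ has law $\zeta$.

For the upper bound, put $Z_t'=Z_t|j$, and let $e_t$ be the edge joining $Z_t$ to $Z_t'$. Define

$$\Theta_t'=\Theta_t\triangle F_{Z_t}\triangle F_{Z_t'}\triangle\{e_t\}.$$

The last three sets add up to a member of $\mathcal C_o$. Hence $\Theta'$ is again i.i.d. uniform on $\mathcal C_o$ and independent of $(Z,\xi)$. The process built from $(Z',\xi,\Theta')$ has its law in $\mathcal N_j$, and it differs from $X$ in exactly $y_j$ bits of each frame. Thus $d_j(\mu)\le\beta y_j$.

For the lower bound, consider any joining of $X$ with a process $Y$ whose law is in $\mathcal N_i$. Draw $(Z,\xi,\Theta)$ from its conditional law given $X$. Conditionally independently, draw the variables $(Z',\xi',\Theta')$ underlying $Y$ from their conditional law given $Y$. All these processes are then jointly stationary. Let $B'$ be defined from $\xi'$.

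On the event $B_0'=1$, the strings $X_1^N$ and $Y_1^N$ differ in at least $\rho(Z_0,Z_0')$ places. If $B_0=1$, this is the property of the code. If $B_0=0$, at most one frame of $X$ meets the positions $1,\dots,N$, and it has a different starting point. Of the $2L+1$ marks in $Y_1^N$, at most one is a mark of that frame and at most $L$ fall in its code. So $X$ is zero at $L$ or more of them, and $L\ge\rho(Z_0,Z_0')$.

The frames of $Y$ are disjoint. By stationarity,

$$\mathbb P\{X_1\ne Y_1\}\ge\sum_{t=1}^N\mathbb P\{B_0'=1,\ X_t\ne Y_t\}\ge\mathbb E\{B_0'\,\rho(Z_0,Z_0')\}.$$

By (6), this is at least $\beta y_i$, which settles the case $i\le j$.

If $i>j$, then $j<M$, and the $j$th letter process of $Z$ is ergodic with entropy zero. By (F2) it is independent of the mixing Markov chain $(Z',\xi')$. Given $B_0'=1$, the $j$th letters of $Z_0$ and $Z_0'$ therefore agree with probability at most $2/q$. The second inequality in (6) now gives the bound $\beta\Lambda_{ij}$. □

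**Theorem 4** *Let $A=\{0,1\}$ and $2\le M\le\infty$.*

*(a) For every $C<C_M$ there are $M$ countable classes of mixing hidden Markov processes for which no rule, randomized or not, satisfies*

$$\mathbb P\{d_{J_n}(\mu)>Cd^*(\mu)+\epsilon\}\to0\quad\text{for all }\mu\in\mathcal E,\ \epsilon>0.\tag{8}$$

*In particular, no rule has almost sure factor $C$.*

*(b) For every $c<c_M$ there are $M$ such classes for which no rule has mean factor $c$.*

*For $M=\infty$, the classes can be taken to be single processes.*

*Proof* First let $M<\infty$. We use the classes (7) with $y_i=y_1r^{i-1}$. Here $r\in(0,1)$ is a rational number specified below, and $y_1$ is chosen so that all $y_i$ are integers.

Given a rule, let $p_n(\alpha)$ be the distribution of $J_n$ when the data have law $\Gamma(\zeta_\alpha)$. It is continuous in $\alpha$. It is also the average of the distributions of $J_n$ under the ergodic laws $\Gamma(\zeta)$ of Lemma 4. Below, $p^{(i)}$ denotes the $i$th coordinate of a probability vector $p$.

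(a) We may assume that $C>2$. Since $C(C-2)^{M-1}<1$, we can choose $r$, and then $q$, such that

$$C-2<r<C^{-1/(M-1)},\qquad r+2(1-2/q)>C .$$

Then

$$\Lambda_{1M}>Cy_M,\qquad\Lambda_{i,i-1}>Cy_{i-1}\quad(i=2,\dots,M).\tag{9}$$

Suppose that (8) holds, and put

$$\phi_j(p)=\sum_{i:\ \Lambda_{ij}>Cy_j}p^{(i)} .$$

For $\alpha$ of type $j$ and $\mu$ as in Lemma 4, each index $i$ in this sum has $d_i(\mu)>Cd^*(\mu)$. Its probability of being chosen therefore tends to zero, and (5) follows by bounded convergence. Lemma 3 gives a probability vector $p$ with $\phi_j(p)=0$ for all $j$. By (9), all its coordinates vanish, which is a contradiction.

(b) We may assume that $c>0$. Take $r>1-2/M$. Suppose that a rule has mean factor $c$, and put

$$\phi_j(p)=\sum_ip^{(i)}\Lambda_{ij}-cy_j .$$

Lemma 4 and Fatou's lemma give (5). By Lemma 3, some $p$ has $\phi_j(p)\le0$ for all $j$. Since $2/(1-r)\ge M$, for every $i$ we have

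$$\sum_{j=1}^M\Lambda_{ij}\ge\Big(1-\frac2q\Big)\Big(My_i+\frac{2(y_1-y_i)}{1-r}\Big)\ge\Big(1-\frac2q\Big)My_1 .$$

Summing the inequalities $\phi_j(p)\le0$ over $j$, we get

$$c\ge\Big(1-\frac2q\Big)\frac{M(1-r)}{1-r^M}.$$

The right side tends to $c_M$ as $r\downarrow1-2/M$ and $q\to\infty$. A suitable choice of $r$ and $q$ thus gives a contradiction.

Finally, let $M=\infty$. Take a finite $M'$ with $C<C_{M'}$, or $c<c_{M'}$ respectively, and split the $M'$ classes constructed above into single processes. A rule that selects one of these processes also selects a class containing it. The distance to that class is no larger, and $d^*$ is unchanged. So the finite case applies. □

The factor 2 of Theorem 2 is already needed for the B-processes, the class treated by Ornstein and Weiss [14].

**Theorem 5** *Let $A=\{0,1\}$, and let $\mathcal N\subseteq\mathcal E$ contain all mixing Markov chains. If a possibly randomized estimate $\tilde\mu_n$ with values in $\mathcal S$ satisfies*

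$$\limsup_n\mathbb E\,\bar d(\tilde\mu_n,\mu)\le c\,\bar d(\mu,\mathcal N)\quad\text{for all }\mu\in\mathcal E,$$

*with a constant $c\ge0$, then $c\ge2$. The same holds for the corresponding almost sure bound.*

*Proof* By Fatou's lemma, the almost sure bound implies the bound in mean. Fix $0<\delta<1/4$, and let $\mathcal U$ now be the open set of stationary laws with

$$\delta(1-\delta)<\mathbb P\{X_1=1\}<\delta .$$

Let $O_n$ be the set of $\mu\in\mathcal U$ such that $\mathbb E_\mu\bar d(\tilde\mu_n,\nu)<\delta^2$ for some mixing Markov chain $\nu\in\mathcal U$. This set is open. Each mixing Markov chain in $\mathcal U$ belongs to $O_n$ for all large $n$. By (F1) and Baire's theorem, some ergodic $\mu\in\mathcal U$ of entropy zero belongs to infinitely many $O_n$.

By (F2), $\bar d(\mu,\nu)\ge2\delta(1-\delta)^2$ for every mixing Markov chain $\nu\in\mathcal U$. Comparison with i.i.d. processes whose probability of a one tends to zero gives $\bar d(\mu,\mathcal N)\le\delta$. By the triangle inequality,

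$$c\,\delta\ge2\delta(1-\delta)^2-\delta^2 .$$

Divide by $\delta$ and let $\delta\to0$. □

## 4 Discussion

### 4.1 Independent Observations

For i.i.d. data and finitely many candidate distributions, approximation factors have been studied under the requirement that the sample size be independent of $\mu$. The minimum distance method of Yatracos [17] has factor 3. Bousquet et al. [3] showed that this is optimal already for two candidates, and that estimates outside the class attain the factor 2. Randomization gives mean factor 2 for two candidates (Mahalanabis and Štefankovič [11]), but no constant below 3 for arbitrarily many (Aamand et al. [1]).

Those lower bounds let $\mu$ vary with $n$, and the theorem of Györfi and Walk [9] shows that they disappear when $\mu$ is fixed. By Theorem 1, they disappear for ergodic data too. In Theorems 4 and 5, in contrast, each rule fails for one fixed process.

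### 4.2 Conditions on the Classes

Without some condition on the classes, no finite factor is possible. Among the binary laws with $1/3<\mathbb P\{X_1=1\}<2/3$, let $\mathcal N_1$ consist of the ergodic laws of entropy zero and $\mathcal N_2$ of the mixing Markov chains. By (F2) these classes are at distance at least $4/9$. Yet (F1) and Lemma 3 with $M=2$ show that no test between them is consistent.

For a testable class, Lemma 1 and the inequality

$$D_n(\mathcal N)\le\frac1n\#\{i\le n:X_i\ne Y_i\}+\mathbb I_{\{Y_1^n\notin G_n\}}$$

give the one-sided uniform bound

$$\mathbb E_\mu D_n(\mathcal N)\le\bar d(\mu,\mathcal N)+\epsilon_n\quad\text{for all }\mu\in\mathcal E.$$

Conversely, let $A$ be finite and let $\mathcal N$ be $\bar d$-closed in $\mathcal E$. Suppose that some strongly consistent $[0,1]$-valued estimate of $\bar d(\mu,\mathcal N)$ obeys such a bound. Under any $\nu\in\overline{\mathcal N}$ its mean is at most $\epsilon_n$, by continuity. This mean also converges to the average distance of the ergodic components of $\nu$ from $\mathcal N$. Hence $\mathcal N$ is testable.

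### 4.3 Robustness

Changing $k$ observations changes $D_n$ by at most $k/n$. Let $\mathcal N_1,\mathcal N_2$ be testable, and suppose that a sample of $\nu\in\mathcal N_1$ is altered on a set of times of upper density less than $\bar d(\nu,\mathcal N_2)/2$. Then the test (1) still a.s. makes only finitely many errors. The alterations need not be stationary, and they may depend on the whole sample path. This is the counterpart for processes of the result on half spheres in [9].

### 4.4 Training Sequences

Suppose that a nominal process $\nu$ is known only through a sample. Fix a separable class $\mathcal N$, and apply the estimate of Theorem 2 to both samples. By (2) and the triangle inequality,

$$\bar d(\hat\mu_n,\hat\nu_n)\to\bar d(\mu,\nu)\quad\text{a.s.}$$

whenever both laws are ergodic and at least one belongs to $\mathcal N$. For example, on a finite alphabet, the nearer of two unknown B-processes to an arbitrary ergodic process can be detected from three samples.

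### 4.5 Time Averages

The constant $c_M$ also has a meaning for deterministic rules. For $m^3\le n<(m+1)^3$, take the probability vector of $J_m'$, which charges at most $m$ labels. Run through these labels with frequencies that match it up to a total error $O(1/m)$. By (4), the resulting rule $I_n$ satisfies

$$\limsup_n\frac1n\sum_{t=1}^nd_{I_t}(\mu)\le c_M\,d^*(\mu)\quad\text{a.s.}$$

No smaller constant works for all separable classes. To see this, apply Theorem 4(b) to the rule $I_T$, with $T$ uniform on $\{1,\dots,n\}$.

### 4.6 Open Problems

1. The constants $C_M$ and $c_M$ refer to the worst case over the classes. Determine the best factors for given separable classes.
2. The rules of Sect. 2 use dense sequences and exact values of $\bar d$, and no bound on their computational cost is claimed. Find efficient versions for classes of Markov chains.
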